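# Optimality of Greiner's condition for positive boundary control systems and the role of the boundary lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of El Gantouh, Zheng and Zhu gives well-posedness of positive boundary control systems whose feedback is $L^p$-admissible and has zero feedthrough. It assumes Greiner's bound $\|\lambda D_\lambda\|=O(1)$ for the Dirichlet operators. Let $1<p<\infty$, and let $\phi$ increase to infinity arbitrarily slowly. Over every boundary lattice that is not lattice isomorphic to an $L^p$-space, we construct such a system with $\|\lambda D_\lambda\|=O(\phi(\lambda))$ and an $L^p$-admissible control operator, whose input/output map is unbounded and whose closed loop generates no semigroup. This characterizes $L^p$-spaces among Banach lattices. For $p=1$, under Greiner's bound, all such systems over a given lattice generate semigroups if and only if the lattice has no sublattice isomorphic to $\ell^1$. This corrects the endpoint case of the theorem. If admissibility of the control operator is not assumed, no unbounded $\phi$ suffices for generation, even with a scalar boundary space.

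## 1. Introduction

The abstract theory of boundary control goes back to Fattorini [10], and the perturbation theory of boundary conditions to Greiner [11]. In this setting, a system with boundary feedback reads

$$
\begin{cases}\dot z(t)=\tilde Az(t),& t>0,\quad z(0)=z_0,\\ Gz(t)=\Gamma z(t)+Ku(t),& t>0.\end{cases}\tag{1.1}
$$

The state belongs to a Banach space $X$, and $G,\Gamma,K$ take values in a boundary space $V$. When $\Gamma$ is unbounded, one usually applies the feedback theory of Weiss and Staffans [1, 18, 20]. Its hardest hypothesis to check is the boundedness of the input/output map.

Positivity can make this check unnecessary. Barbieri and Engel replace it by a spectral condition when $V$ is finite-dimensional [5], and when $V$ is an AL-space or an AM-space and the control or observation operator, respectively, is bounded [4]. El Gantouh, Zheng and Zhu [7] allow any Banach lattice $V$. Besides positivity, $L^p$-admissibility of $\Gamma$ and zero feedthrough, they assume Greiner's condition on the Dirichlet operators,

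$$
\limsup_{\lambda\to+\infty}\|\lambda D_\lambda\|<\infty. \tag{G}
$$

The later papers [6, 8] assume either a bounded input/output map or a lower estimate for the resolvent.

Two questions arise from [7]. First, (G) excludes reflexive state spaces [7, Rem. 2.1] and implies $L^1$-admissibility of the control operator, while the feedback theorem needs only $L^p$-admissibility. For $p>1$ there appears to be room to weaken it. Second, [7, Thm. 2.1] is stated for $p\ge1$ and applied with $p=1$, but the smallness of the input/output map used in its proof is obtained only for $p>1$.

We answer both questions for every boundary lattice, keeping the other hypotheses of [7]. For $1<p<\infty$, Theorem 2.1 shows that no unbounded growth of $\|\lambda D_\lambda\|$ can be allowed unless $V$ is isomorphic to an $L^p$-space. This remains so if the control operator is $L^p$-admissible and the transfer function decays at any prescribed subexponential rate. Theorem 2.2 turns this into a characterization of $L^p$-spaces. Theorem 2.3 shows that for $p=1$ the generation statement of [7] holds exactly when $V$ has no sublattice isomorphic to $\ell^1$.

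Section 2 states the results and Section 3 collects the known facts we use. The proofs are in Section 4. Section 5 treats finite-dimensional boundary spaces, and Section 6 concludes. Appendix A contains two lemmas on periodic kernels.

**Notation.** Banach lattices are real and nonzero, and isomorphisms between them are lattice isomorphisms. The cone of positive operators is $\mathcal L_+$. Recall that $0\le P\le Q$ implies $\|P\|\le\|Q\|$. We write $p'$ for the conjugate exponent, $\mathbb T=\mathbb R/\mathbb Z$, and $(b*v)(t)=\int_0^tb(t-s)v(s)\,ds$. A *periodic kernel* is a norm continuous map $\kappa:\mathbb T\to\mathcal L_+(V)$. We put

$$
\bar\kappa=\int_0^1\kappa(\sigma)\,d\sigma,\qquad(\kappa\circledast w)(\xi)=\int_0^1\kappa(\xi-\sigma)w(\sigma)\,d\sigma,
$$

and denote by $[\kappa]_p$ the norm of $w\mapsto\kappa\circledast w$ on $L^p(\mathbb T;V)$. A *gauge* is a nondecreasing unbounded function $\phi:[1,\infty)\to[1,\infty)$.

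## 2. Main results

Fix a Banach lattice $V$. A *system over $V$* consists of a Banach lattice $X$, a closed densely defined operator $\tilde A$ on $X$, and operators $G,\Gamma\in\mathcal L(Z,V)$, where $Z=D(\tilde A)$ has the graph norm. Its closed-loop operator is

$$
\mathcal A=\tilde A|_{\ker(G-\Gamma)}.
$$

For $1\le p<\infty$, the hypotheses of [7] other than (G) are as follows.

**Assumption 2.1.**

- (i) $A=\tilde A|_{\ker G}$ generates a positive $C_0$-semigroup $T$, and $G$ is onto.
- (ii) $\Gamma$ is positive, and $D_\lambda=(G|_{\ker(\lambda-\tilde A)})^{-1}$ is positive for large $\lambda$.
- (iii) $\|\Gamma T(\cdot)x\|_{L^p(0,1;V)}\le\gamma\|x\|$ for some $\gamma$ and all $x\in D(A)$.
- (iv) $\Gamma D_\lambda v\to0$ weakly as $\lambda\to+\infty$, for every $v\in V$.

In [7], (iii) is imposed only for positive $x$. This is equivalent, as one sees by applying it to $nR(n,A)|x|$ and letting $n\to\infty$.

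The control operator is $B=(\lambda-A_{-1})D_\lambda\in\mathcal L(V,X_{-1})$, where $X_{-1}$ is the extrapolation space of $A$. It is *$L^p$-admissible* if

$$
\Phi_tv=\int_0^tT_{-1}(t-s)Bv(s)\,ds
$$

defines a bounded operator from $L^p(0,t;V)$ to $X$.

If the growth bound $\omega_0(T)$ is negative, which can be arranged by rescaling, then

$$
\Phi_tv=D_0v(t)-\int_0^tT(t-s)D_0\dot v(s)\,ds\in Z \tag{2.1}
$$

for $v\in W^{2,p}(0,\tau;V)$ with $v(0)=\dot v(0)=0$. The input/output map $(\mathcal Fv)(t)=\Gamma\Phi_tv$ is therefore defined on these inputs. Let $\eta_\tau\in[0,\infty]$ be its norm with respect to $L^p(0,\tau;V)$.

For $p>1$, it is shown in [7] that Assumption 2.1 and (G) imply that $\eta_\tau\to0$ as $\tau\to0$ and that $\mathcal A$ is a generator. Our first result shows that both conclusions can fail under any weaker growth bound.

**Theorem 2.1.** *Let $1<p<\infty$, and suppose that $V$ is not isomorphic to any $L^p(\mu)$. Let $\phi$ be a gauge, and let $\psi:[1,\infty)\to(0,1]$ be nonincreasing with $\lambda^{-1}\log\psi(\lambda)\to0$. There is a system over $V$, with $X=L^p(0,1;V)$ and $T$ the nilpotent left shift, that satisfies Assumption 2.1 and has the following properties.*

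- *(a) $\|\lambda D_\lambda\|\le4\phi(\lambda)$ for $\lambda\ge1$. Moreover, $\|\Gamma D_\lambda\|$ tends to zero and is $O(\psi(\lambda))$.*
- *(b) $B$ is $L^p$-admissible, and $\|\Phi_t\|\to0$ as $t\to0$.*
- *(c) $\eta_\tau=\infty$ for every $\tau>0$.*
- *(d) $\mathcal A$ does not generate a $C_0$-semigroup, although it is densely defined and resolvent positive, and $\|\lambda R(\lambda,\mathcal A)\|\to1$ as $\lambda\to+\infty$.*

The theorem applies to every infinite-dimensional $L^q$-space with $q\ne p$. For instance, one may take $p=2$, $V=\ell^3$, $\phi(\lambda)\sim\log\log\lambda$ and $\psi(\lambda)=e^{-\sqrt\lambda}$. The restriction on $V$ is exact.

**Theorem 2.2.** *Let $1<p<\infty$ and let $\phi$ be a gauge. Consider all systems over $V$ that satisfy Assumption 2.1 and*

$$
\|\lambda D_\lambda\|=O(\phi(\lambda)),\qquad B\text{ is }L^p\text{-admissible},\qquad\|\Gamma D_\lambda\|\to0. \tag{2.2}
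$$

*The following are equivalent.*

- *(a) $V$ is isomorphic to some $L^p(\mu)$.*
- *(b) Every such system has $\eta_\tau\to0$ as $\tau\to0$.*
- *(c) Every such system has $\eta_\tau<\infty$ for some $\tau>0$.*
- *(d) For every such system, $\mathcal A$ generates a $C_0$-semigroup.*

*If (a) holds, the first condition in (2.2) can be omitted.*

**Remark 2.1.** The implication (a)$\Rightarrow$(b) is a short consequence of Weis's convolution estimate [19]. The contribution here is the converse. Resolvent positive non-generators go back to Arendt [2]; the point of Theorem 2.1 is that one arises under (a) and (b) of that theorem, over a prescribed lattice. The construction uses three classical ideas:

- the shift realization of a Volterra equation [9, Sect. VI.7];
- the unboundedness of coordinatewise translations in mixed norms;
- the logarithmic growth of triangular truncations of Hilbert-type matrices [13].

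At $p=1$ a different property of $V$ decides.

**Theorem 2.3.** *Consider all systems over $V$ that satisfy (G) and Assumption 2.1 with $p=1$. The following are equivalent.*

- *(a) $V$ has no closed sublattice isomorphic to $\ell^1$.*
- *(b) Every such system has $\eta_\tau\to0$ as $\tau\to0$.*
- *(c) For every such system, $\mathcal A$ generates a $C_0$-semigroup.*

**Remark 2.2.** Thus [7, Thm. 2.1] is false for $p=1$ when $V$ is an infinite-dimensional $L^1$-space. When $V$ is reflexive or an AM-space, (b) supplies the step missing from its proof.

The closest earlier results give smallness of $L^1$ observation maps under conditions on the *state* space: reflexivity, with an AL output space [3, Thm. 3.9], or absence of a complemented copy of $\ell^1$ [17, Prop. 2.2]. They do not cover $X=L^1$. Our proof ends with a disjointness argument of the same type, but places no condition on $X$. The example for (c)$\Rightarrow$(a) uses a mechanism known in transport theory, namely amplifying boundary conditions with arbitrarily short crossing times; see [15].

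## 3. Preliminaries on positive systems and Banach lattices

Let Assumption 2.1 hold. Since $D_\lambda=R(\lambda,A_{-1})B$,

$$
D_\lambda-D_\nu=(\nu-\lambda)R(\lambda,A)D_\nu=(\nu-\lambda)R(\nu,A)D_\lambda. \tag{3.1}
$$

In particular, $D_\lambda$ is positive and decreasing for $\lambda>\omega_0(T)$. Set $\Gamma_n=\Gamma\,nR(n,A)\in\mathcal L_+(X,V)$.

**Lemma 3.1** ([7, Sect. 4.1, Step 1])**.** *$\Gamma_nz\to\Gamma z$ for every $z\in Z$.*

This does not require (G). It is clear on $D(A)$, and $\Gamma_nD_\lambda v=\frac n{n-\lambda}(\Gamma D_\lambda v-\Gamma D_nv)$. For $v\ge0$ the sequence $\Gamma D_nv$ is decreasing and weakly null, hence norm null.

**Proposition 3.1** (Weiss–Staffans; [1, Thm. 3.1 of the arXiv version])**.** *Under Assumption 2.1, if $B$ is $L^p$-admissible and $\eta_\tau<1$ for some $\tau>0$, then $\mathcal A$ generates a $C_0$-semigroup.*

The cited theorem concerns the part in $X$ of $A_{-1}+B\Gamma=\tilde A+B(\Gamma-G)$. This part is $\mathcal A$, since $Bv\in X$ only for $v=0$.

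**Proposition 3.2** (Weis [19])**.** *Let $V=L^p(\mu)$, and let $h:[0,\infty)\to\mathcal L_+(V)$ be strongly continuous and exponentially decaying. Then convolution with $h$ on $L^p(\mathbb R_+;V)$ has norm at most $\|\int_0^\infty h(t)\,dt\|$.*

We also use the following facts.

- **(L1)** A Banach lattice has order continuous norm if and only if its order bounded disjoint positive sequences are norm null. In that case order bounded increasing sequences converge, and every band is a projection band [16, Sect. 2.4].
- **(L2)** $V'$ has order continuous norm if and only if $V$ has no closed sublattice isomorphic to $\ell^1$. Any such sublattice is the range of a positive projection [16, Thm. 2.4.14, Prop. 2.3.11].
- **(L3)** If $\|x+y\|^p=\|x\|^p+\|y\|^p$ for all disjoint $x,y\in V$, then $V$ is isomorphic to some $L^p(\mu)$ [14, Thm. 1.b.2].

## 4. Proof of the main results

### 4.1. Proof of Theorem 2.1

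We first realize the equation $\partial_tz=\partial_xz+b(x)z(t,0)$, $z(t,1)=0$, in the form (1.1). The coefficient $b=\sum_nb_n$ will be too singular to map $V$ into $X$, and $G$ will read off the corresponding singular part of the state.

Let $1<p\le r<\infty$, and let $X_r$ be the lattice of all $f\in L^p(0,1;V)$ with

$$
\|f\|=\max\{\|f\|_{L^p(0,1;V)},\|f\|_{L^r(1/2,1;V)}\}<\infty .
$$

Thus $X_p=L^p(0,1;V)$. The case $r>p$ is needed only in Section 5. Functions on $[0,1]$ are extended by zero. The shift $T(t)f=f(\cdot+t)$ is a positive nilpotent contraction semigroup on $X_r$. Its generator is $Ag=g'$, with $D(A)=\{\int_\cdot^1f:f\in X_r\}$.

Let $b_n:[0,1]\to\mathcal L_+(V)$ be bounded and piecewise norm continuous. Assume that, with scalar functions $\beta_n$,

$$
\sum_n\Big\|\int_0^1b_n\Big\|<\infty,\qquad b_n=\beta_nI\ \text{ on }(\tfrac12,1),\qquad \beta:=\sum_n\beta_n\notin L^r(\tfrac12,1). \tag{4.1}
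$$

The series $E(x)=\sum_n\int_x^1b_n(s)\,ds$ converges uniformly in operator norm. On $Z=\{g+E(\cdot)v:g\in D(A),\,v\in V\}$, define

$$
\tilde A(g+Ev)=g',\qquad G(g+Ev)=v,\qquad\Gamma f=f(0). \tag{4.2}
$$

Finally, put $(\Phi^n_tv)(x)=\int_0^tb_n(x+t-s)v(s)\,ds$.

**Lemma 4.1.** *Under (4.1), formula (4.2) defines a system over $V$ that satisfies Assumption 2.1 and $\|\Gamma D_\lambda\|\to0$. Moreover:*

- *(i) $(D_\lambda v)(x)=\sum_n\int_x^1e^{-\lambda(s-x)}b_n(s)v\,ds$ for $\lambda\ge0$.*
- *(ii) $\Phi_tv=\sum_n\Phi_t^nv$ for $v\in C_c^\infty(0,\infty;V)$. If $\eta_\tau<\infty$, then $\|b_n*v\|_{L^p(0,\tau;V)}\le\eta_\tau\|v\|_{L^p(0,\tau;V)}$ for all $n$ and all $v\ge0$.*
- *(iii) If $\mathcal A$ generates a $C_0$-semigroup $S$, then $S(t)f\ge\Phi^n_t(f+b_n*f)$ for all $n$, $0\le t\le1$ and $f\ge0$.*

*Proof.* On $(\frac12,1)$ we have $\beta\in L^1$ and $E(x)v=(\int_x^1\beta)v$. Hence $Ev\in D(A)$ forces $v=0$, and $\|Ev\|\ge c\|v\|$ for some $c>0$. So (4.2) is well defined.

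Since $\|g\|\le\|g\|_\infty\le\|g'\|$ on $D(A)$, the graph norm of $g+Ev$ is equivalent to $\|g'\|+\|v\|$. Therefore $\tilde A$ is closed and $G,\Gamma\in\mathcal L(Z,V)$. Clearly $\ker G=D(A)$, $G$ is onto and $\Gamma$ is positive. The identity $\Gamma T(t)g=g(t)$ gives Assumption 2.1(iii).

Define $B_n\in\mathcal L_+(V,X_r)$ by $B_nv=b_n(\cdot)v$. Then $D_0=E=\sum_nR(0,A)B_n$, and (3.1) gives $D_\lambda=\sum_nR(\lambda,A)B_n$. This is (i), and it shows that $D_\lambda\ge0$. The series in (i) converges uniformly in $x$, and

$$
\|\Gamma D_\lambda\|\le\sum_n\min\Big\{\Big\|\int_0^1b_n\Big\|,\frac{\|b_n\|_\infty}\lambda\Big\}\longrightarrow0 .
$$

For (ii), insert the series for $E$ in (2.1) and integrate each term by parts. This gives $\Phi_tv=\sum_n\Phi^n_tv$ uniformly in $x$, so $\mathcal Fv=\sum_nb_n*v$. Hence $0\le b_n*v\le\mathcal Fv$ for positive test functions, and the estimate follows by density.

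For large $\lambda$ we have $\|\Gamma D_\lambda\|<1$. Solving $(\lambda-\tilde A)z=f$, $Gz=\Gamma z$ then gives

$$
R(\lambda,\mathcal A)=R(\lambda,A)+D_\lambda\sum_{k\ge0}(\Gamma D_\lambda)^k\,\Gamma R(\lambda,A). \tag{4.3}
$$

For $g\in D(A)$ we have $\int_0^t\|B_n\Gamma T(s)g\|\,ds\le\|B_n\|t^{1/p'}\|g\|$. By the Miyadera–Voigt theorem [9, Cor. III.3.16], $A+B_n\Gamma$ with domain $D(A)$ generates a semigroup $S_n$. Its resolvent is (4.3) with $D_\lambda$ replaced by the smaller positive operator $R(\lambda,A)B_n$. If $S$ exists, Euler's formula therefore gives $0\le S_n(t)\le S(t)$.

Let $0\le f\in D(A)$. The function $y(t)=\Gamma S_n(t)f$ is continuous and positive, and Duhamel's formula reads $S_n(t)f=T(t)f+\Phi^n_ty$. Evaluating at $x=0$ gives $y=f+b_n*y$. Thus $y\ge f$, and then $y\ge f+b_n*f$. This proves (iii) for positive $f\in D(A)$, and by density for all positive $f$. ∎

We now prove Theorem 2.1 in three steps, with $r=p$. Replacing $\phi$ by a smaller gauge, we may assume $\phi(\lambda)\le1+\log\lambda$. Write $\chi=\mathbf 1_{(1/2,1)}$.

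**Step 1. Choice of $b_n$.** For $n\ge1$ put

$$
\tau_n=\frac1{4n},\qquad\delta_n=\frac{\tau_n}2e^{-8^n},\qquad a_n(x)=\frac{\mathbf 1_{(\delta_n,1/2)}(x)}x,\qquad L_n(t)=\int_0^ta_n .
$$

Then $L_n\ge8^n$ on $[\tau_n/2,\tau_n]$. By the hypothesis on $\psi$,

$$
\varepsilon_n:=\delta_n\min\Big\{1,\inf_{\lambda\ge1}e^{\delta_n\lambda}\psi(\lambda)\Big\}>0 .
$$

Lemma A.1 provides a periodic kernel $\kappa_n$ with $[\kappa_n]_p=1$ and $\|\bar\kappa_n\|\le\varepsilon_n$. This is the only use of the hypothesis on $V$.

By positivity and density, there is $w_n\in C(\mathbb T;V_+)$ with $\|w_n\|_p=1$ and $\|\kappa_n\circledast w_n\|_p>\frac12$. Choose a continuous probability density $\varrho_n$ on $\mathbb T$, supported so close to $0$ that

$$
\|\varrho_n\circledast\kappa_n\circledast w_n\|_p>\tfrac12,\qquad\|\varrho_n\|_p\ge4^n .
$$

The second requirement can be met because $p>1$. For an even integer $N$, set

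$$
k_N(x)=a_n(x)\kappa_n(Nx),\qquad b_n(x)=2^{-n}\big(k_N(x)+\chi(x)\varrho_n(Nx)I\big),\qquad f_n(x)=w_n(Nx)
$$

for $0\le x\le1$. Then $f_n\ge0$ and $\|f_n\|_X=1$.

Keep $n$ fixed and let $N\to\infty$. By Lemma A.2(iii),

$$
(k_N*f_n)(t)=L_n(t)\,(\kappa_n\circledast w_n)(Nt)+e_N(t), \tag{4.4}
$$

where $e_N\to0$ pointwise and boundedly on $[0,1]$. For periodic $w$ and an interval $\Delta$, we have $\|w(N\cdot)\|_{L^p(\Delta)}\to|\Delta|^{1/p}\|w\|_p$. Since $b_n*f_n\ge2^{-n}k_N*f_n\ge0$, we obtain

$$
\liminf_{N\to\infty}\|b_n*f_n\|_{L^p(0,\tau_n;V)}>2^{-n}\cdot8^n\cdot\frac{\tau_n}2\cdot\frac12=\frac{4^n}{16n}.
$$

Next, let $x\in(\frac12,\frac34)$ and $y=x+\tau_n$. Then $\chi(y-s)=1$ for $0\le s\le\tau_n$, so

$$
\big(\Phi^n_{\tau_n}(b_n*f_n)\big)(x)\ge4^{-n}\int_0^{\tau_n}\varrho_n(N(y-s))\,(k_N*f_n)(s)\,ds\ge0 .
$$

Insert (4.4). The contribution of $e_N$ to the integral has norm at most $\|\varrho_n\|_\infty\|e_N\|_1\to0$. By Lemma A.2(iii), the integral therefore equals

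$$
\Big(\int_0^{\tau_n}L_n\Big)(\varrho_n\circledast\kappa_n\circledast w_n)(Ny),
$$

up to an error that tends to zero pointwise and boundedly in $x$. Consequently,

$$
\liminf_{N\to\infty}\|\Phi^n_{\tau_n}(b_n*f_n)\|_X>4^{-n}\cdot\frac{8^n\tau_n}2\cdot\frac14\cdot\frac12=\frac{2^n}{64n}.
$$

We can thus fix an even $N=N_n\ge2/\delta_n$ such that

$$
\phi(N_n)\ge\max\{\delta_n^{-1}\|\kappa_n\|_\infty,\|\varrho_n\|_\infty\} \tag{4.5}
$$

and

$$
\|b_n*f_n\|_{L^p(0,\tau_n;V)}\ge\frac{2^n}{64n},\qquad\|\Phi^n_{\tau_n}(b_n*f_n)\|_X\ge\frac{2^n}{64n}. \tag{4.6}
$$

**Step 2. Proof of (a) and (b).** By positivity,

$$
\Big\|\int_0^1b_n\Big\|\le2^{-n}(\delta_n^{-1}\varepsilon_n+1)\le2^{1-n}.
$$

Also $\|\beta_n\|_{L^p(1/2,1)}=2^{-n-1/p}\|\varrho_n\|_p\ge2^{n-1}$. Thus (4.1) holds and Lemma 4.1 applies.

By (4.5), Lemma A.2(i) applies to both summands of $b_n$. Together with Lemma 4.1(i), it gives $\|\lambda D_\lambda\|\le\sum_n2^{-n}\cdot4\phi(\lambda)=4\phi(\lambda)$. Furthermore,

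$$
\|\Gamma D_\lambda\|\le\sum_n2^{-n}\big(e^{-\delta_n\lambda}\delta_n^{-1}\varepsilon_n+e^{-\lambda/2}\big)\le\psi(\lambda)+e^{-\lambda/2}=O(\psi(\lambda)).
$$

This proves (a).

Both $a_n(x)$ and $\chi(x)$ are at most $2/(x+\delta_n)$, and $[\kappa_n]_p=[\varrho_nI]_p=1$. Lemma A.2(ii) and Hölder's inequality give

$$
\|\Phi^n_t\|_{L^p(0,t;V)\to X}\le\min\{2^{1-n}c_p,\ \|b_n\|_\infty t^{1/p'}\}.
$$

So $\sum_n\Phi^n_t$ converges in operator norm, and its norm tends to zero with $t$. By Lemma 4.1(ii) and density, the sum is $\Phi_t$. This proves (b).

**Step 3. Proof of (c) and (d).** Fix $\tau>0$. Lemma 4.1(ii) and (4.6) give $\eta_\tau\ge2^n/(64n)$ whenever $\tau_n\le\tau$. Hence $\eta_\tau=\infty$.

If $\mathcal A$ generated a $C_0$-semigroup $S$, Lemma 4.1(iii) and (4.6) would give $\|S(\tau_n)\|\ge2^n/(64n)$. This contradicts the boundedness of $S$ on $[0,1]$.

Finally, $\mathcal A$ is resolvent positive by (4.3). Hölder's inequality gives $\|\Gamma R(\lambda,A)\|\le\lambda^{-1/p'}$, so

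$$
\|\lambda R(\lambda,\mathcal A)-\lambda R(\lambda,A)\|=O\big(\phi(\lambda)\lambda^{-1/p'}\big)\longrightarrow0 .
$$

Thus $\lambda R(\lambda,\mathcal A)\to I$ strongly, and $D(\mathcal A)$ is dense. Since $T$ is contractive, also $\|\lambda R(\lambda,\mathcal A)\|\to1$. ∎

### 4.2. Proof of Theorem 2.2

Statement (b) implies (c), and it implies (d) by Proposition 3.1. Each of (c) and (d) implies (a) by Theorem 2.1.

Assume (a). After an equivalent renorming, $V=L^p(\mu)$. For $m,n>\lambda>\max\{\omega_0(T),0\}$, consider the positive kernel

$$
h(t)=e^{-\lambda t}\,\Gamma_nT(t)\,mD_m .
$$

By (3.1), $mR(m,A)D_\lambda\le\frac m{m-\lambda}D_\lambda$, and likewise for $n$. Hence

$$
0\le\int_0^\infty h(t)\,dt=\Gamma\,nR(n,A)\,mR(m,A)D_\lambda\le\frac{nm}{(n-\lambda)(m-\lambda)}\,\Gamma D_\lambda .
$$

For $v$ as in (2.1), we have $e^{-\lambda t}\Gamma_n\,mR(m,A)\Phi_tv=(h*(e^{-\lambda\cdot}v))(t)$. Apply Proposition 3.2, let $m\to\infty$, and then let $n\to\infty$. Lemma 3.1 and Fatou's lemma give

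$$
\eta_\tau\le e^{\lambda\tau}\|\Gamma D_\lambda\|.
$$

Taking $\lambda=1/\tau$ proves (b). The growth bound in (2.2) was not used. ∎

### 4.3. Proof of Theorem 2.3

Condition (G) makes $B$ $L^1$-admissible [7, Lem. 4.1], so (b) implies (c) by Proposition 3.1. Steps 1 and 2 prove (a)$\Rightarrow$(b), and Step 3 proves (c)$\Rightarrow$(a).

**Step 1. Two estimates.** Replacing $\tilde A$ by $\tilde A-\omega$, with $\omega>0$, preserves the hypotheses and changes $\eta_\tau$ by a factor of at most $e^{\omega\tau}$. We may therefore assume $\omega_0(T)<0$. Then $x\mapsto\Gamma T(\cdot)x$ extends to a positive bounded operator $\Psi:X\to L^1(\mathbb R_+;V)$, and $\Psi T(s)x=(\Psi x)(\cdot+s)$. Put

$$
H_n=\Psi\,nD_n,\qquad M=\sup_n\|H_n\|<\infty,\qquad\theta_n(\tau)=\sup_{v\ge0,\ \|v\|\le1}\|H_nv\|_{L^1(0,\tau;V)} .
$$

We first argue as in [7, Sect. 4.1]. For $v$ as in (2.1), Fubini's theorem gives

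$$
\int_0^\tau\|\Gamma_m\,nR(n,A)\Phi_tv\|\,dt\le\int_0^\tau\|\Psi\,mR(m,A)\,nD_nv(s)\|_{L^1(0,\tau;V)}\,ds .
$$

Let $m\to\infty$ and use $|H_nv(s)|\le H_n|v(s)|$. Then let $n\to\infty$. Lemma 3.1 and Fatou's lemma yield

$$
\eta_\tau\le\liminf_{n\to\infty}\theta_n(\tau). \tag{4.7}
$$

The second estimate transfers a lower bound from one $H_n$ to all much later $H_m$, on an interval that stays away from zero. For $m>n$, (3.1) gives

$$
nD_n=\frac nm\,mD_m+\Big(1-\frac nm\Big)\,nR(n,A)\,mD_m .
$$

Hence, for $\|v\|\le1$,

$$
\|H_nv\|_{L^1(0,\tau;V)}\le\frac nmM+\int_0^\infty ne^{-ns}\|H_mv\|_{L^1(s,s+\tau;V)}\,ds .
$$

Splitting the integral at $\sigma$ and $\tau$, where $0<\sigma<\tau$, we obtain

$$
\|H_nv\|_{L^1(0,\tau;V)}\le\|H_mv\|_{L^1(\sigma,2\tau;V)}+M\Big(\frac nm+n\sigma+e^{-n\tau}\Big). \tag{4.8}
$$

**Step 2. Smallness of $\eta_\tau$.** Suppose that $\eta_\tau\not\to0$. By (4.7) and monotonicity in $\tau$, there is $\varepsilon>0$ such that $\liminf_n\theta_n(\tau)>4\varepsilon$ for every $\tau>0$.

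Set $t_1=1$. Given $t_j$, choose $n_j$ and $v_j\ge0$ with

$$
\|v_j\|\le1,\qquad Me^{-n_jt_j}<\varepsilon,\qquad\|H_{n_j}v_j\|_{L^1(0,t_j;V)}>4\varepsilon .
$$

Then choose $0<t_{j+1}<t_j/2$ with $2Mn_jt_{j+1}<\varepsilon$. The intervals $\Delta_j=(2t_{j+1},2t_j)$ are pairwise disjoint. By (4.8), for each $j$,

$$
\|H_mv_j\|_{L^1(\Delta_j;V)}\ge\varepsilon\quad\text{for all sufficiently large }m.
$$

Compose $H_m$ with a positive functional on $L^1(\Delta_j;V)$ of norm at most one that norms $H_mv_j$. This gives $v^*_{j,m}\in V'_+$ with

$$
v^*_{j,m}(v_j)=\|H_mv_j\|_{L^1(\Delta_j;V)},\qquad\sum_j|v^*_{j,m}(v)|\le M\|v\|\quad(v\in V).
$$

Let $v_j^*$ be the weak$^*$ limit of $v^*_{j,m}$ along a fixed free ultrafilter in $m$. Then $v_j^*\ge0$, $\|v_j^*\|\ge\varepsilon$, and $\sum_j|v_j^*(v)|\le M\|v\|$.

The partial sums of $\sum_jv_j^*$ increase and are dominated by their pointwise limit, which lies in $V'$. They do not converge in norm. By (L1) and (L2), this contradicts (a).

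**Step 3. An example when (a) fails.** By (L2), there are positive operators $J:\ell^1\to V$ and $Q:V\to\ell^1$ with $QJ=I$. Let

$$
X=L^1(0,1;V)\oplus_1\Big(\bigoplus_{j\ge1}L^1(0,1/j)\Big)_{\ell^1}.
$$

Let $Z$ consist of all $z=(g,(f_j))\in X$ with $W^{1,1}$ components such that $(g',(f_j'))\in X$ and $f_j(1/j)=(Qg(1))_j$ for all $j$. Define

$$
\tilde Az=(g',(f_j')),\qquad Gz=g(1),\qquad\Gamma z=2J\big((f_j(0))_j\big).
$$

The operator $\tilde A$ is closed. Since $\sum_j|f_j(0)|\le\|Qg(1)\|+\sum_j\|f_j'\|_1$, both $G$ and $\Gamma$ are bounded on $Z$. Clearly $\Gamma$ is positive.

The operator $A$ generates the direct sum of the nilpotent left shifts, and $\int_0^\infty\|\Gamma T(t)z\|\,dt\le2\|J\|\|z\|$ for $z\in D(A)$. The map $G$ is onto, with

$$
D_\lambda v=\Big(e^{-\lambda(1-\cdot)}v,\ \big(e^{-\lambda(1/j-\cdot)}(Qv)_j\big)_j\Big).
$$

Thus $D_\lambda\ge0$ and $\|\lambda D_\lambda\|\le1+\|Q\|$ for $\lambda>0$. By dominated convergence in $\ell^1$,

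$$
\Gamma D_\lambda v=2J\big((e^{-\lambda/j}(Qv)_j)_j\big)\longrightarrow0 .
$$

So (G) and Assumption 2.1 hold with $p=1$.

However, if $e_j$ is the $j$th unit vector, $v=Je_j$ and $\lambda=j\log2$, then $\Gamma D_\lambda v=v=GD_\lambda v$. Hence $j\log2$ is an eigenvalue of $\mathcal A$ for every $j$, and $\mathcal A$ is not a generator. ∎

## 5. Application: finite-dimensional boundary spaces

A finite-dimensional lattice satisfies condition (a) of both Theorem 2.2 and Theorem 2.3. The coupled heat equations of [7, Sect. 5] have $V=\mathbb R^6$ and $p=1$. That application is therefore not affected by the failure described in Remark 2.2.

For such $V$ and $p>1$, Theorem 2.2 allows (G) to be replaced by (2.2). But (2.2) includes admissibility of $B$, which is the kind of hypothesis that [7] seeks to avoid. We now show that a growth bound on $D_\lambda$ alone cannot replace (G), whatever $V$ is.

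**Proposition 5.1.** *Let $V$ be any Banach lattice, let $1\le p<\infty$, and let $\phi$ be a gauge. There is a system over $V$ that satisfies Assumption 2.1 and*

$$
\|\lambda D_\lambda\|\le2\phi(\lambda),\qquad\|\Gamma D_\lambda\|\le e^{-\lambda/2}\qquad(\lambda\ge1),
$$

*for which $\mathcal A$ is not a generator. If $V$ is finite-dimensional, the state space is reflexive.*

*Proof.* Assumption 2.1 becomes stronger as $p$ increases, so we may assume $p>1$. We apply Lemma 4.1 with $r=2p$.

Choose continuous scalar functions $w_n\ge0$ on $\mathbb T$ with $\|w_n\|_p=1$ and $\|w_n\|_r>4^n$. Choose continuous probability densities $\varrho_n$ with $\|\varrho_n\circledast w_n\|_r>4^n$. Young's inequality then gives $\|\varrho_n\|_r>4^n$. Let $N_n$ be a multiple of $4$ with $\phi(N_n)\ge\|\varrho_n\|_\infty$, and put

$$
b_n(x)=2^{-n}\chi(x)\varrho_n(N_nx)I.
$$

Then $\|\int_0^1b_n\|\le2^{-n}$ and $\|\beta_n\|_r\ge2^{n-1}$, so (4.1) holds. The two stated bounds follow from Lemma 4.1(i), Lemma A.2(i) and the support of $\chi$.

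Fix a unit vector $v_0\ge0$ and set $f_n=\mathbf 1_{(0,1/4)}w_n(N_n\cdot)v_0$. Then $\|f_n\|_{X_r}\le1$, and periodicity gives

$$
(\Phi^n_{1/4}f_n)(x)=2^{-n-2}(\varrho_n\circledast w_n)(N_nx)\,v_0,\qquad\tfrac12<x<\tfrac34 .
$$

If $\mathcal A$ generated $S$, Lemma 4.1(iii) would give $\|S(\frac14)\|\ge2^{n-4}$ for every $n$, which is impossible. ∎

## 6. Conclusion

Under the remaining hypotheses of [7], Greiner's condition cannot be replaced by any unbounded growth rate in the generation theorem. For $1<p<\infty$, adding $L^p$-admissibility of the control operator and norm decay of the transfer function restores the theorem exactly for boundary lattices isomorphic to $L^p$-spaces. For $p=1$, Greiner's condition itself suffices exactly when the boundary lattice has no sublattice isomorphic to $\ell^1$. These equivalences range over all state lattices, and our examples use transport semigroups. We have not determined the optimal conditions for a fixed state space or for analytic semigroups.

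## Appendix A

We prove the two lemmas used in Section 4.1. The first is a converse of Weis's estimate on the circle.

**Lemma A.1.** *Let $1<p<\infty$, and suppose that $V$ is not isomorphic to any $L^p(\mu)$. For every $\varepsilon>0$ there is a periodic kernel $\kappa$ with $[\kappa]_p=1$ and $\|\bar\kappa\|\le\varepsilon$.*

*Proof.* Otherwise there is $M$ such that $[\kappa]_p\le M\|\bar\kappa\|$ for all periodic kernels. Let $P_1,\dots,P_n\in\mathcal L_+(V)$ and $P=\sum_iP_i$. Take $\kappa=\sum_i\varrho(\cdot-i/n)P_i$, and let the continuous probability density $\varrho$ concentrate at $0$. This gives

$$
\Big\|\sum_iP_iw(\cdot-i/n)\Big\|_p\le M\|P\|\,\|w\|_p,\qquad w\in L^p(\mathbb T;V).
$$

First take $w=\mathbf 1_{[0,1/n)}x$. Then take $w=x_i$ on $[-i/n,(1-i)/n)$ and restrict the left side to $[0,1/n)$. We obtain

$$
\Big(\sum_i\|P_ix\|^p\Big)^{1/p}\le M\|P\|\|x\|,\qquad\Big\|\sum_iP_ix_i\Big\|\le M\|P\|\Big(\sum_i\|x_i\|^p\Big)^{1/p}. \tag{A.1}
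$$

Let $(x_i)$ be a disjoint sequence in an order interval $[0,x]$. Choose $x_i^*\in V'_+$ with $\|x_i^*\|\le1$ and $x_i^*(x_i)=\|x_i\|$, and put $P_iy=x_i^*(y)x_i$. By disjointness, $|Py|\le\|y\|\sum_{i\le n}x_i\le\|y\|x$, so $\|P\|\le\|x\|$. Also $\|P_ix\|\ge\|x_i\|^2$. The first inequality in (A.1) gives $\sum_i\|x_i\|^{2p}<\infty$. By (L1), $V$ has order continuous norm.

For a finite partition $\pi$ of the identity into band projections, put

$$
\|x\|_\pi=\Big(\sum_{Q\in\pi}\|Qx\|^p\Big)^{1/p}.
$$

This is a lattice norm, and (A.1) gives $M^{-1}\|x\|\le\|x\|_\pi\le M\|x\|$. The partitions are directed by refinement. The limit of $\|\cdot\|_\pi$ along an ultrafilter containing the tails of this directed set is an equivalent lattice norm.

Let $x,y$ be disjoint, and let $Q_x$ be the projection onto the band generated by $x$. Whenever $\pi$ refines $\{Q_x,I-Q_x\}$, we have $\|x+y\|_\pi^p=\|x\|_\pi^p+\|y\|_\pi^p$. The limit norm has the same property, and (L3) contradicts the hypothesis on $V$. ∎

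**Lemma A.2.** *Let $1<p<\infty$, let $\kappa$ be a periodic kernel, and let $a\ge0$ be a bounded measurable function supported in $[0,1]$. For $N\in\mathbb N$ put $k_N(x)=a(x)\kappa(Nx)$.*

*(i) Let $\phi$ be a gauge. If $\|a\|_\infty\|\bar\kappa\|\le1$ and $\|a\|_\infty\|\kappa\|_\infty\le\phi(N)$, then*

$$
\Big\|\lambda\int_x^1e^{-\lambda(s-x)}k_N(s)\,ds\Big\|\le2\phi(\lambda)\qquad(0\le x\le1,\ \lambda\ge1).
$$

*(ii) If $a(x)\le2/(x+\delta)$ for $x\ge0$ and $N\ge2/\delta$, where $\delta>0$, then $w\mapsto\int_0^\infty k_N(\cdot+y)w(y)\,dy$ has norm at most $c_p[\kappa]_p$ on $L^p(\mathbb R_+;V)$. Here $c_p=2\pi/\sin(\pi/p)$.*

*(iii) Let $g\in L^\infty(0,1)$ and $w\in C(\mathbb T;V)$. For each $t\in[0,1]$ and $y\in\mathbb R$, the difference*

$$
\int_0^tk_N(y-s)g(s)w(Ns)\,ds-\Big(\int_0^ta(y-s)g(s)\,ds\Big)(\kappa\circledast w)(Ny)
$$

*tends to zero as $N\to\infty$. It is bounded uniformly in $t,y,N$.*

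*Proof.* (i) For $\lambda\ge N$, the norm is at most $\|a\|_\infty\|\kappa\|_\infty\le\phi(N)\le\phi(\lambda)$. For $\lambda\le N$, divide $[x,\infty)$ into intervals of length $1/N$. The operator in question is positive and is dominated by

$$
\|a\|_\infty\,\frac\lambda N\sum_{j\ge0}e^{-\lambda j/N}\,\bar\kappa\le\|a\|_\infty\Big(1+\frac\lambda N\Big)\bar\kappa ,
$$

where we used $u/(1-e^{-u})\le1+u$. Its norm is thus at most $2$.

(ii) It suffices to consider $w\ge0$. For $j\ge0$, put $\Delta_j=[j/N,(j+1)/N)$ and $w_j(\sigma)=w((j+1-\sigma)/N)$, $0<\sigma<1$. If $x\in\Delta_i$ and $y\in\Delta_j$, then $a(x+y)\le2N/(i+j+2)$. Therefore

$$
0\le\int_0^\infty k_N(x+y)w(y)\,dy\le\sum_{j\ge0}\frac2{i+j+2}\,(\kappa\circledast w_j)(Nx),\qquad x\in\Delta_i .
$$

The $L^p(\Delta_i;V)$ norm of $(\kappa\circledast w_j)(N\cdot)$ is at most $[\kappa]_p\|w\|_{L^p(\Delta_j;V)}$. By Hilbert's inequality [12, Thm. 315], the matrix $(1/(i+j+2))_{i,j\ge0}$ has norm at most $\pi/\sin(\pi/p)$ on $\ell^p$. The claim follows.

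(iii) The difference equals $\int_0^ta(y-s)g(s)u_N(Ns)\,ds$, where

$$
u_N(\sigma)=\kappa(Ny-\sigma)w(\sigma)-(\kappa\circledast w)(Ny).
$$

The function $u_N$ is $1$-periodic, has mean zero, and is bounded by $c=2\|\kappa\|_\infty\|w\|_\infty$. This gives the uniform bound. It also shows that the integral of $u_N(N\cdot)$ over any interval has norm at most $c/N$. Approximating $a(y-\cdot)g$ by step functions in $L^1(0,t)$ completes the proof. ∎
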